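\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,enumitem}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ALCI}{\ensuremath{\mathcal{ALCI}}}
\newcommand{\Kmc}{\mathcal{K}}
\newcommand{\Hmc}{\mathcal{H}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\Lmc}{\mathcal{L}}
\newcommand{\Tmc}{\mathcal{T}}
\newcommand{\tup}[1]{\langle #1\rangle}
\newcommand{\iinv}[2]{\llbracket #1,#2\rrbracket}
\newcommand{\tow}{\mathrm{tow}}
\newcommand{\tp}{\mathrm{tp}}
\newcommand{\Tp}{\mathsf{Tp}}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\Goal}{\mathsf{Goal}}
\newcommand{\Err}{\mathsf{Err}}
\newcommand{\Up}{\mathsf{Up}}
\newcommand{\Down}{\mathsf{Down}}
\newcommand{\Open}{\mathsf{Open}}
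\newcommand{\Col}{\mathsf{Col}}
\newcommand{\NTwo}{\textnormal{\textsc{N2ExpTime}}}
\newcommand{\coNTwo}{\textnormal{\textsc{coN2ExpTime}}}
\newcommand{\TwoExp}{\textnormal{\textsc{2ExpTime}}}
\newcommand{\NP}{\textnormal{\textsc{NP}}}

\title{Signature-Based ABox Abduction in \ALC{} and \ALCI:\\
Exact Complexity, and Non-Elementary Hypotheses with Inverse Roles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Signature-based ABox abduction asks for assertions over a given vocabulary that
are consistent with a knowledge base and make it entail an observation. We
study the variant in which these hypotheses may contain both fresh individuals
and complex concepts. For \ALC, Koopmann (2021) bounded the size of hypotheses
by a triple exponential and placed the existence problem in $\NTwo^{\NP}$. He
asked whether the latter bound can be improved, and expected his results to
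carry over to \ALCI. We prove that the problem is \coNTwo-complete for both
logics. The size bound does not carry over: in \ALCI, smallest hypotheses can
be as large as a tower of twos of exponential height, and a tower of
exponential height is also an upper bound.
\end{abstract}

\section{Introduction}

A description logic (DL) knowledge base (KB) combines an ontology with a set of
facts, called the ABox. When an observed fact does not follow from the KB,
\emph{ABox abduction} looks for further facts, a \emph{hypothesis}, that would
make it follow without causing a contradiction. Hypotheses serve as diagnoses
and as suggestions for completing the KB. In the \emph{signature-based} setting
they may use only the concept and role names in a given set $\Sigma$, which lets
the user exclude uninformative answers such as the observation itself.

A hypothesis may have to mention new individuals and to describe them by
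complex concepts. As a small example, take $\Sigma=\{r\}$, the observation
$\Goal(a)$, and the axioms
\[
 \neg\Goal\sqsubseteq U\sqcup A\sqcup B,\quad
 U\sqsubseteq\exists r.U,\quad
 A\sqsubseteq\forall r.B,\quad
 B\sqsubseteq\forall r.A,\quad
 A\sqcap B\sqsubseteq\bot .
\]
One hypothesis is
$\{r(a,b),\,r(b,c),\,r(a,c),\,(\forall r.\forall r.\forall r.\bot)(a)\}$.
The triangle excludes $A$ and $B$ at $a$, and the concept assertion excludes
$U$. These two parts pull in opposite directions. The loop $r(a,a)$ would also
exclude $A$ and $B$, but it contradicts every bound on the length of $r$-paths.
So one cannot simply merge individuals, or add all role assertions that the
ontology permits.

This difficulty is absent for \emph{flat} hypotheses, which contain no complex
concepts. There one fresh individual per type is enough, and existence is
\textsc{coNExpTime}-complete for \ALCI{} \cite{Koopmann}, as for the closely
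related query emptiness problem \cite{Emptiness}. Practical methods that produce
complex concepts are based on forgetting \cite{Practical}. Recent work on the
complexity of ABox abduction treats inconsistent KBs under repair semantics,
without fresh individuals \cite{Haak}.

The work closest to ours is that of Koopmann \cite{Koopmann}, who admits both
fresh individuals and complex concepts. For \ALC{} he shows that triple
exponential size is necessary and sufficient for hypotheses, and that their
existence is in $\NTwo^{\NP}$. He asks whether this upper bound can be lowered,
and states the belief that his results extend to \ALCI. We know of no later
improvement for \ALC, and of no decidability result for \ALCI.

We answer both questions. Inverse roles turn out not to affect the complexity,
but they destroy every elementary bound on the size of hypotheses. For
hypotheses with fresh individuals and complex concepts, we show that
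\begin{enumerate}
 \item existence is in \coNTwo{} for \ALC{} and \ALCI;
 \item existence is \coNTwo-hard for both logics, already for a KB without
 assertions, one atomic observation and five abducible names; and
 \item in \ALCI, the worst-case size of a smallest hypothesis is a tower of
 exponential height. The lower bound holds even for the role depth.
\end{enumerate}
The algorithm therefore cannot guess a hypothesis. We describe individuals by
rational numbers that record in which order their possible types are ruled out.
This yields an infinite but highly symmetric constraint satisfaction problem,
which Ramsey's theorem reduces to a finite one. That last step is a known
technique \cite{BPT,Klin}. Longer proofs are collected in the appendix.

\section{Description Logics and ABox Abduction}

A \emph{role} $R$ is a role name $r$ or an inverse $r^-$, with $(r^-)^-=r$.
\ALCI{} concepts are given by
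$C::=\top\mid A\mid\neg C\mid C\sqcap C\mid\exists R.C$, where $A$ is a concept
name. \ALC{} concepts contain no inverses. We use $\bot$, $\sqcup$ and $\forall$
as abbreviations. A KB is a finite set of concept inclusions (CIs)
$C\sqsubseteq D$ and assertions $C(a)$ and $r(a,b)$. An ABox is a KB without
CIs. The semantics is the standard one. We call $e$ an \emph{$R$-successor} of
$d$ in $\Imc$ if $(d,e)\in R^\Imc$. \emph{Size} is the number of symbols, and
\emph{role depth} is the maximal nesting of role restrictions. We write
$\iinv{i}{j}=\{i,\dots,j\}$, and set $\tow(0)=1$ and $\tow(h+1)=2^{\tow(h)}$.

\begin{definition}[\cite{Koopmann}]
An \emph{$\Lmc$ abduction problem} $\tup{\Kmc,\Phi,\Sigma}$ consists of an
$\Lmc$ KB $\Kmc$, an $\Lmc$ ABox $\Phi$, and a finite set $\Sigma$ of concept
and role names. A \emph{hypothesis} is an $\Lmc$ ABox $\Hmc$ that uses only
concept and role names from $\Sigma$, such that $\Kmc\cup\Hmc$ is consistent and
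entails $\Phi$. \emph{$\Lmc$ ABox abduction} is the problem of deciding whether
a hypothesis exists.
\end{definition}

Individuals of $\Hmc$ that do not occur in $\Kmc\cup\Phi$ are \emph{fresh}.

We use one standard model construction several times. To add a \emph{twin} of
$d\in\Delta^\Imc$ to $\Imc$, add a private disjoint copy of $\Imc$ and one new
element $w$. Give $w$ the concept names of $d$ and, for every role $R$, an
$R$-edge to the copy of each $R$-successor of $d$. Every element now has an
evident projection to $\Imc$.

\begin{lemma}\label{lem:twin}
Extend $\Imc$ by any number of twins, and by any edges that project to edges of
$\Imc$. Then every element satisfies the same \ALCI{} concepts as its
projection does in $\Imc$.
\end{lemma}
\begin{proof}
The projection maps the $R$-successors of each element onto the $R$-successors
of its image, and respects concept names. Use induction on concepts.
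\end{proof}

To \emph{attach} a path $d_0,R_1,d_1,\dots,R_L,d_L$ of $\Imc$ means to add new
twins $w_1,\dots,w_L$ of $d_1,\dots,d_L$ and the $R_j$-edges $(w_{j-1},w_j)$,
where $w_0=d_0$.

A consistent KB entails only the role assertions it contains. Indeed, given a
model, we may interpret each individual by a twin of its own and connect the
twins exactly as asserted. So if $r(a,b)\in\Phi\setminus\Kmc$ and
$r\notin\Sigma$, there is no hypothesis. All other role assertions can be moved
from $\Phi$ to $\Kmc$, provided that those not already in $\Kmc$ are added to
the hypothesis afterwards. If nothing remains in $\Phi$, the problem is just
consistency. \emph{We therefore assume that $\Phi$ is a non-empty set of concept
assertions.}

\section{Deciding Abduction with Complex Concepts}

\begin{theorem}\label{thm:complexity}
For $\Lmc\in\{\ALC,\ALCI\}$, $\Lmc$ ABox abduction is \coNTwo-complete.
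Hardness holds already if $\Kmc$ consists of \ALC{} CIs, $\Phi=\{\Goal(a)\}$ and
$|\Sigma|=5$. If fresh individuals are forbidden, the problem is in \TwoExp.
\end{theorem}

We begin with the upper bounds, and proceed in three steps:
\begin{enumerate}
 \item we describe what a hypothesis says about an individual by a \emph{label};
 \item we characterise the existence of hypotheses by a constraint problem whose
 variables are the labels; and
 \item we reduce this constraint problem to one of double exponential size.
\end{enumerate}

Fix an $\Lmc$ abduction problem $\tup{\Kmc,\Phi,\Sigma}$, and let $n$ be its
size after expanding abbreviations. Let $\Tmc$ be the set of CIs in $\Kmc$, and
$N$ the set of individuals in $\Kmc\cup\Phi$. The \emph{$\Sigma$-roles} are the
role names in $\Sigma$ and, if $\Lmc=\ALCI$, their inverses.

Let $\cl$ contain the subconcepts of $\Kmc\cup\Phi$ and the concept names in
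$\Sigma$. The \emph{type} $\tp(d)$ of an element is the set of concepts in $\cl$
that it satisfies. Let $\Tp$ be the set of types realised in models of $\Tmc$,
and $\tau=|\Tp|\le2^n$. Type elimination computes $\Tp$ in exponential time. We
assume $\tau\geq1$, as otherwise $\Kmc$ is inconsistent.

Write $u\to_Rv$ if $C\in v$ implies $\exists R.C\in u$ for all
$\exists R.C\in\cl$, and $C\in u$ implies $\exists R^-.C\in v$ for all
$\exists R^-.C\in\cl$. Put
\[
 S(u,R)=\{v\in\Tp\mid u\to_Rv\},\qquad
 S(u,\exists R.C)=\{v\in S(u,R)\mid C\in v\}.
\]
The second set is non-empty whenever $\exists R.C\in u\in\Tp$. The following
fact is the usual induction on concepts.
\begin{description}
\item[(T)] Suppose that each element $d$ of an interpretation is assigned some
$t_d\in\Tp$ that agrees with $d$ on the concept names in $\cl$. Suppose further
that $t_d\to_Rt_e$ for all $R$-edges $(d,e)$, and that for each
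$\exists R.C\in t_d$ some $R$-successor $e$ of $d$ has $C\in t_e$. Then
$\tp(d)=t_d$ for all $d$, and the interpretation is a model of $\Tmc$.
\end{description}

As in uniform interpolation \cite{UI}, we approximate each type $u$ by $\Lmc$
concepts over $\Sigma$. Let $X_u^0=\top$ and
\[
 X_u^{i+1}=\bigsqcap_{A\in u}A\;\sqcap\bigsqcap_{A\notin u}\neg A
 \;\sqcap\;\bigsqcap_{R}\forall R.\Big(\bigsqcup_{v\in S(u,R)}X_v^i\Big)
 \;\sqcap\bigsqcap_{\exists R.C\in u}\exists R.
 \Big(\bigsqcup_{v\in S(u,\exists R.C)}X_v^i\Big),
\]
where $A$ ranges over the concept names in $\Sigma$ and $R$ over the
$\Sigma$-roles. By induction on $i$, $X_u^{i+1}$ implies $X_u^i$, and an element
of type $u$ in a model of $\Tmc$ satisfies every $X_u^i$. Hence a hypothesis can
rule out the type $u$ for $b$ by asserting $(\neg X_u^i)(b)$.

A label records an actual type, and for each type that is ruled out, at which
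stage and by which conjunct this happens. Only the order of the stages matters,
so we let them be rational numbers.

\begin{definition}
A \emph{label} is a triple $\ell=\tup{t,\rho,w}$ with $t\in\Tp$ and
$\rho:\Tp\to\mathbb{Q}\cup\{\infty\}$. The finite values of $\rho$ are the
\emph{ranks} of $\ell$. For each $u$ with $\rho(u)<\infty$, the \emph{reason}
$w(u)$ is one of the following:
\begin{itemize}[nosep]
 \item a concept name in $\Sigma$ that belongs to exactly one of $t$ and $u$;
 \item a $\Sigma$-role $R$;
 \item a concept $\exists R.C\in u$ in which $R$ is a $\Sigma$-role.
\end{itemize}
In the last two cases, a label $\ell'=\tup{t',\rho',w'}$ \emph{supports $u$ at
$\ell$} if $\rho'(v)<\rho(u)$ for all $v\in S(u,w(u))$.

We write $\ell\to_R\ell'$ if $t\to_Rt'$, $\ell'$ supports at $\ell$ every $u$
for which $w(u)$ has the form $\exists R.C$, and $\ell$ supports at $\ell'$
every $u$ for which $w'(u)$ has the form $\exists R^-.C$.
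\end{definition}

Note that $\ell\to_R\ell'$ iff $\ell'\to_{R^-}\ell$. This relation says which
edges are allowed. We also have to say which edges are required.

\begin{definition}
A label $\ell=\tup{t,\rho,w}$ has the following \emph{demands}.
\begin{description}[nosep]
 \item[D1] Each $\exists R.C\in t$ is a demand. It is \emph{met} by $\ell'$ if
 $\ell\to_R\ell'$ and the type of $\ell'$ contains $C$.
 \item[D2] Each $u$ whose reason is a role $R$ is a demand. It is \emph{met} by
 $\ell'$ if $\ell\to_R\ell'$ and $\ell'$ supports $u$ at $\ell$.
\end{description}
A set of labels is \emph{closed} if each demand of a member is met by a member.
Let $\Lambda^0$ be the set of labels without ranks. Obtain $\Lambda^{i+1}$ by
adding to $\Lambda^i$ every label whose demands are all met in $\Lambda^i$. The
labels in $\Lambda=\bigcup_i\Lambda^i$ are \emph{grounded}.
\end{definition}

For $Q\subseteq\mathbb{Q}$, let $\Lambda[Q]$ be the set of grounded labels whose
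ranks all lie in $Q$. Automorphisms of $(\mathbb{Q},<)$ act on labels by moving
their ranks. Put $p=|N|\tau$. We reserve the ranks $1,\dots,p$ for the
individuals in $N$. Two labels are \emph{similar} if some automorphism fixing
$1,\dots,p$ maps one to the other.

Call $Q$ \emph{rich} if it contains $1,\dots,p$ and at least $2\tau$ points from
each of the $p+1$ intervals of $\mathbb{Q}\setminus\iinv1p$. A label has at most
$\tau$ ranks. So if $Q$ is rich, the ranks of any two labels can be moved into
$Q$ by a single automorphism fixing $1,\dots,p$. Let
\[
 Q_M=\iinv1p\cup\Big\{g+\frac{i}{M+1}\;\Big|\;g\in\iinv0p,\ i\in\iinv1M\Big\}.
\]
The set $Q_{2\tau}$ is rich.

\begin{lemma}\label{lem:grounded}
$\Lambda$ is invariant under all automorphisms of $(\mathbb{Q},<)$. Every
grounded label lies in a closed subset of $\Lambda$ of at most triple
exponential size. The set $\Lambda[Q_{2\tau}]$ can be computed in double
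exponential time.
\end{lemma}

We now label the individuals in $N$, and regard grounded labels as fresh
individuals.

\begin{definition}
A \emph{seed} is a map $\sigma:N\to\Lambda[\iinv1p]$ such that the type of
$\sigma(a)$ contains $C$ for all $C(a)\in\Kmc$, and $\sigma(a)\to_r\sigma(b)$
for all $r(a,b)\in\Kmc$. For $x\in N\uplus\Lambda$, let
$\ell_x=\tup{t_x,\rho_x,w_x}$ be $\sigma(x)$ if $x\in N$, and $x$ itself
otherwise. A \emph{counterexample for $\sigma$ on $\Gamma\subseteq\Lambda$} is a
map $f:N\uplus\Gamma\to\Tp$ such that
\begin{description}[nosep]
 \item[C1] $\rho_x(f(x))=\infty$ for all $x$;
 \item[C2] $f(x)\to_rf(y)$ whenever $r(x,y)\in\Kmc$, and whenever $r\in\Sigma$
 and $\ell_x\to_r\ell_y$;
 \item[C3] $C\in f(a)$ for all $C(a)\in\Kmc$, and $C\notin f(a)$ for some
 $C(a)\in\Phi$.
\end{description}
It is \emph{invariant} if it gives the same value to similar labels in $\Gamma$.
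\end{definition}

The next two lemmas connect counterexamples with hypotheses.

\begin{lemma}\label{lem:necessary}
If there is a hypothesis, then some seed has no counterexample on $\Lambda$. If
there is one without fresh individuals, then some seed has no counterexample on
$\emptyset$.
\end{lemma}

\begin{lemma}\label{lem:sufficient}
If some seed has no counterexample on a finite set $\Gamma\subseteq\Lambda$,
then there is a hypothesis with at most $|\Gamma|$ fresh individuals whose size
is elementary in $n+|\Gamma|$.
\end{lemma}

Ramsey's theorem closes the gap between them. The next lemma is a quantitative
form, for our setting, of the principle that a constraint problem over a finite
template that is definable over $(\mathbb{Q},<)$ has an invariant solution if it
has any \cite{Klin}.

\begin{lemma}\label{lem:ramsey}
There is $M\le\tow(2^{O(n)})$ such that the following are equivalent for every
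seed:
\begin{enumerate}[label=(\alph*),nosep]
 \item it has a counterexample on $\Lambda$;
 \item it has a counterexample on $\Lambda[Q_M]$;
 \item it has an invariant counterexample on $\Lambda[Q_{2\tau}]$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:complexity}]
By Lemmas~\ref{lem:necessary}--\ref{lem:ramsey}, there is no hypothesis iff
every seed satisfies (c). Compute $\Lambda[Q_{2\tau}]$ using
Lemma~\ref{lem:grounded}. There are at most $|\Lambda[Q_{2\tau}]|^{|N|}$ seeds,
which is double exponential. For each of them in turn, guess a map
$N\uplus\Lambda[Q_{2\tau}]\to\Tp$, and check invariance and
\textbf{C1}--\textbf{C3}. This decides non-existence in \NTwo.

By Lemmas~\ref{lem:necessary} and~\ref{lem:sufficient}, there is a hypothesis
without fresh individuals iff some seed has no counterexample on $\emptyset$.
To test this, enumerate all seeds and all maps $N\to\Tp$.
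\end{proof}

For the lower bound we use the torus tiling problem. An instance consists of a
finite set $T$ of tiles, relations $H_1,H_2\subseteq T^2$, a number $n\geq1$ in
unary, and tiles $t_0,\dots,t_k$ with $k<n$. Let $m=2^{2^n}$, and let
$\mathbf e_1,\mathbf e_2$ be the unit vectors of $\mathbb{Z}_m^2$. A
\emph{tiling} is a map $\theta:\mathbb{Z}_m^2\to T$ with $\theta(i,0)=t_i$ for
$i\le k$ and $(\theta(v),\theta(v+\mathbf e_j))\in H_j$ for all $v$ and $j$.
Existence of a tiling is \NTwo-hard; see \cite[Theorem~6.1.2]{BGG} and
\cite{Kazakov}.

\begin{lemma}\label{lem:hard}
From a torus tiling instance one can compute in polynomial time a set $\Kmc$ of
\ALC{} CIs and a signature $\Sigma$ of five names with the following properties.
If there is no tiling, then $\tup{\Kmc,\{\Goal(a)\},\Sigma}$ has an \ALC{}
hypothesis. If there is a tiling, then it has no \ALCI{} hypothesis.
\end{lemma}

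The intended hypothesis is the torus itself, with complex concepts spelling out
the coordinates of each point. A model that avoids $\Goal(a)$ must tile this
torus or exhibit an error in the coordinates. The device of letting names
outside $\Sigma$ search for counting errors is due to Ghilardi, Lutz and Wolter
\cite{GLW}, and is also used in \cite{Koopmann}. Lemma~\ref{lem:hard} completes
the proof of Theorem~\ref{thm:complexity}.

\section{The Size of Hypotheses with Inverse Roles}

The algorithm never uses the Ramsey number $M$. This number does enter the size
of the hypothesis, and for \ALCI{} a number of this kind is unavoidable.

\begin{theorem}\label{thm:lower}
For every $n\geq6$ there is an \ALCI{} abduction problem
$\tup{\Kmc_n,\{\Goal(a)\},\{g,r,s\}}$ of size polynomial in $n$ that has a
hypothesis, and all of whose hypotheses have role depth at least
$\tow(2^{n-2})$.
\end{theorem}

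The KB extends the idea of the introductory example. A hypothesis has to supply
a graph of large chromatic number, and also to bound the length of certain walks
in it. The walks carry a counter and may follow edges in both directions. If
their lengths are at most $D$, then these lengths define a homomorphism to one
of the following graphs, with $m=D+1$.

\begin{definition}
The vertices of the directed graph $G(k,m)$ are the sequences
$x_0\le\dots\le x_k$ over $\iinv0{m-1}$ with $x_0<x_k$. There is an edge
$x\to y$ if
\[
 x_{i+1}\le y_i\quad(0\le i\le k-1)\qquad\text{and}\qquad
 y_i\le x_{i+2}\quad(0\le i\le k-2).
\]
\end{definition}

We write $\chi$ for the chromatic number of the underlying undirected graph.

\begin{lemma}\label{lem:colour}
If $k\geq3h+7$, then $\chi(G(k,\tow(h)))\le3kh$.
\end{lemma}

With strict inequalities, these are generalised Specker graphs. For sequences of
fixed length, Avart, Kay, Reiher and R\"odl \cite{Avart} show that the chromatic
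numbers of such graphs grow like iterated logarithms. We need a bound that is
uniform in $k$ and allows equalities, so we prove it directly. The proof compares
most significant differing bits, as in the stepping-up lemma \cite{EHR} and in
deterministic coin tossing \cite{CV}.

Theorem~\ref{thm:lower} is tight up to a polynomial in the exponent of the
height.

\begin{theorem}\label{thm:upper}
If an \ALCI{} abduction problem of size $n$ has a hypothesis, then it has one of
size at most $\tow(2^{O(n)})$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:necessary} and~\ref{lem:ramsey}, some seed has no
counterexample on $\Lambda[Q_M]$. The cardinality of this set is elementary in
$n+M$. Lemma~\ref{lem:sufficient} thus gives a hypothesis of size elementary in
$n+M$, which adds only a constant to the height of the tower.
\end{proof}

\section{Outlook}

The lower bound of Theorem~\ref{thm:lower} concerns role depth, so sharing
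subconcepts does not avoid it. Yet a seed without a counterexample has only
exponential size, and a hypothesis can be computed from it. It would be useful
to turn such seeds into explanations that a user can read. We also leave open
which natural restrictions on inverse roles restore an elementary size bound.

\appendix
\part*{Proof Details}

\section{Labels and Counterexamples}

\begin{proof}[Proof of Lemma~\ref{lem:grounded}]
The definitions use ranks only through comparisons. So each $\Lambda^i$ is
invariant under automorphisms, and hence so is $\Lambda$.

There are at most $3n$ reasons, so at most $\tau(1+3nq)^\tau$ labels have their
ranks in a given set of $q$ rationals. Every orbit of labels has a member with
ranks in $\iinv1\tau$. The number $E$ of orbits is therefore at most double
exponential. The sequence $\Lambda^0\subseteq\Lambda^1\subseteq\cdots$ gains an
orbit in each step until it becomes constant, so $\Lambda=\Lambda^E$.

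The set $\Lambda^0$ has $\tau$ elements. It is closed because
$S(t,\exists R.C)\neq\emptyset$ for $\exists R.C\in t$. For a label in
$\Lambda^{i+1}\setminus\Lambda^i$, choose labels in $\Lambda^i$ that meet its at
most $n+\tau$ demands, and continue recursively. This gives a tree of depth at
most $E$. Its labels together with $\Lambda^0$ form a closed set of size at most
$\tau+(n+\tau+1)^E$.

Finally, there are double exponentially many labels with ranks in $Q_{2\tau}$.
As $Q_{2\tau}$ is rich, a demand of $\ell$ is met in $\Lambda^i$ iff there are
labels $\ell_1,\ell_2$ with ranks in $Q_{2\tau}$ such that $\ell_1$ is similar
to $\ell$, $\ell_2\in\Lambda^i$, and $\ell_2$ meets the same demand of $\ell_1$.
Similarity is tested by comparing types, reasons, and the order of the ranks
among themselves and relative to $1,\dots,p$. So all $E$ rounds can be carried
out on labels with ranks in $Q_{2\tau}$.
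\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:necessary}]
Let $\Hmc$ be a hypothesis of role depth less than $D$, and let $\Imc$ be a
model of $\Kmc\cup\Hmc$.

\emph{The seed.} For $d\in\Delta^\Imc$ and $u\in\Tp$, let $\mathrm{rk}(d,u)$ be
the least $j$ with $d\notin(X_u^j)^\Imc$, or $\infty$ if there is none. If this
number $j$ is finite, then $j\geq1$, and we fix a conjunct of $X_u^j$ that fails
at $d$. This conjunct is indexed by a concept name, a role $R$, or a concept
$\exists R.C$, which we take as the reason. Let $\lambda_i(d)$ be the label with
type $\tp(d)$ that keeps the values $\mathrm{rk}(d,u)\le i$ with their reasons,
and has value $\infty$ elsewhere. We claim that
\begin{equation}\label{eq:edge}
 (d,e)\in R^\Imc\text{ and }|i-j|\le1\quad\text{imply}\quad
 \lambda_i(d)\to_R\lambda_j(e).
\end{equation}
Clearly $\tp(d)\to_R\tp(e)$. Suppose $u$ has rank $q\le i$ and reason
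$\exists R.C$ at $d$. Then $\mathrm{rk}(e,v)\le q-1\le j$ for all
$v\in S(u,\exists R.C)$, so $\lambda_j(e)$ supports $u$. The condition for $R^-$
is symmetric. This proves \eqref{eq:edge}.

Next, $\lambda_i(d)\in\Lambda^i$ by induction on $i$. For $i\ge1$, a demand
\textbf{D1} is met by $\lambda_{i-1}(e)$, where $e$ witnesses the existential
restriction. A demand \textbf{D2} is met by $\lambda_{i-1}(e)$, where $e$
violates the chosen universal restriction.

The labels $\lambda_D(a^\Imc)$ with $a\in N$ have at most $p$ ranks altogether.
Choose an automorphism $\alpha$ that moves these ranks into $\iinv1p$. By
\eqref{eq:edge}, $\sigma(a)=\alpha(\lambda_D(a^\Imc))$ defines a seed.

\emph{A counterexample yields a countermodel.} Suppose $f$ is a counterexample
for $\sigma$ on $\Lambda$. Put $u_b=f(b)$ for $b\in N$, and
$u_b=f(\alpha(\lambda_D(b^\Imc)))$ for the fresh individuals $b$ of $\Hmc$. If
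there are no fresh individuals, a counterexample on $\emptyset$ is enough for
this and for what follows. By \textbf{C1}, $b^\Imc$ satisfies $X_{u_b}^D$. By
\eqref{eq:edge} and \textbf{C2}, $u_b\to_ru_c$ for all
$r(b,c)\in\Kmc\cup\Hmc$.

Define $\Jmc$ on the triples $(d,u,i)$ with $0\le i\le D$ and
$d\in(X_u^i)^\Imc$. Such a triple satisfies a concept name $A$ iff $A\in u$.
There is an $r$-edge from $(d,u,i)$ to $(e,v,j)$ iff $u\to_rv$ and one of the
following holds:
\begin{itemize}[nosep]
 \item $r\notin\Sigma$;
 \item $i=j=0$;
 \item $(d,e)\in r^\Imc$ and $|i-j|\le1$.
\end{itemize}
Set $b^\Jmc=(b^\Imc,u_b,D)$. Then all role assertions of $\Kmc\cup\Hmc$ hold in
$\Jmc$.

Consider $(d,u,i)$ and $\exists R.C\in u$. If $i=0$ or $R$ is not a
$\Sigma$-role, then $(d,v,0)$ is an $R$-successor for any
$v\in S(u,\exists R.C)$. Otherwise, the existential conjunct of $X_u^i$ provides
an $R$-successor $(e,v,i-1)$ with $C\in v$. By (T), every $(d,u,i)$ has type
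$u$. With \textbf{C3}, we obtain $\Jmc\models\Kmc$ and $\Jmc\not\models\Phi$.

Finally, $(d,u,i)$ and $d$ agree on all $\Lmc$ concepts over $\Sigma$ of role
depth less than $i$. We show this by induction on the concept, where necessarily
$i\geq1$. For concept names, it follows from the literals in $X_u^i$. The
Boolean cases are immediate. For a $\Sigma$-role $R$, every $R$-successor
$(e,v,j)$ of $(d,u,i)$ has $(d,e)\in R^\Imc$ and $j\geq i-1$. Conversely, for
every $R$-successor $e$ of $d$, the universal conjunct of $X_u^i$ provides an
$R$-successor $(e,v,i-1)$. This gives the case of existential restrictions.
Hence $\Jmc\models\Hmc$, contradicting $\Kmc\cup\Hmc\models\Phi$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sufficient}]
Let $\sigma$ be the seed. Unions of closed sets are closed. So
Lemma~\ref{lem:grounded} gives a closed set $\Gamma'\subseteq\Lambda$ that
contains $\Gamma\cup\sigma(N)$ and has size elementary in $n+|\Gamma|$. Let
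$q_1<\dots<q_D$ be the ranks occurring in $\Gamma'$. With $x,y$ ranging over
$N\uplus\Gamma$, put
\[
 \Hmc=\{r(x,y)\mid r\in\Sigma,\ \ell_x\to_r\ell_y\}\cup
 \{(\neg X_u^D)(x)\mid\rho_x(u)<\infty\}.
\]
Since $D\le\tau|\Gamma'|$ and $X_u^D$ has size $2^{O(nD)}$, the size of $\Hmc$
is as claimed.

\emph{Consistency.} Define $\Imc$ on $N\uplus\Gamma'$, with individuals denoting
themselves. Let $x\in A^\Imc$ iff $A\in t_x$, and $(x,y)\in r^\Imc$ iff
$\ell_x\to_r\ell_y$. The demands \textbf{D1} are met, so $\tp(x)=t_x$ by (T). As
$\sigma$ is a seed, $\Imc\models\Kmc$. The role assertions of $\Hmc$ hold by
definition.

We show by induction on $i$ that $\rho_x(u)=q_i$ implies
$x\notin(X_u^i)^\Imc$. If $\ell_y$ supports $u$ at $\ell_x$, then by the
induction hypothesis and monotonicity, $y$ satisfies no $X_v^{i-1}$ with
$v\in S(u,w_x(u))$. (For $i=1$, support forces this set to be empty.) There are
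three cases.
\begin{itemize}[nosep]
 \item If $w_x(u)$ is a concept name, the corresponding literal of $X_u^i$ fails
 at $x$.
 \item If $w_x(u)=R$, some $R$-successor supports $u$ by \textbf{D2}. So the
 universal conjunct for $R$ fails.
 \item If $w_x(u)=\exists R.C$, every $R$-successor supports $u$. So the
 existential conjunct for $\exists R.C$ fails.
\end{itemize}
As $X_u^D$ implies $X_u^i$, we get $\Imc\models\Hmc$.

\emph{Entailment.} Suppose $\Jmc\models\Kmc\cup\Hmc$ and $\Jmc\not\models\Phi$.
The map $f(x)=\tp(x^\Jmc)$ satisfies \textbf{C2} and \textbf{C3}. It also
satisfies \textbf{C1}, because $x^\Jmc$ satisfies $X_{f(x)}^D$. So $f$ is a
counterexample on $\Gamma$, a contradiction.
\end{proof}

We use Ramsey's theorem with the bound of Erd\H{o}s and Rado \cite{ER}, in the
following form. For all $\tau,c,s\geq1$ there is a number $M$, at most a tower
of $O(\tau)$ twos topped by $c+s$, such that every $c$-colouring of the
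$\tau$-element subsets of $\iinv1M$ is constant on the $\tau$-element subsets of
some set of size $s$. Such a set is called \emph{homogeneous}.

\begin{proof}[Proof of Lemma~\ref{lem:ramsey}]
If $Q$ is rich, then an invariant counterexample on $\Lambda[Q]$ extends to an
invariant counterexample on $\Lambda$. To see this, give each grounded label the
value of the similar labels in $\Lambda[Q]$. Each instance of \textbf{C1} or
\textbf{C2} involves at most two labels. These can be moved into $\Lambda[Q]$ by
one automorphism that fixes $1,\dots,p$, and hence every $\sigma(a)$. So the
instance holds. Condition \textbf{C3} is unaffected.

This proves (c)$\Rightarrow$(a), and (a)$\Rightarrow$(b) holds by restriction.
For (b)$\Rightarrow$(c), it now suffices to find a rich $Q\subseteq Q_M$ such
that a given counterexample $f$ on $\Lambda[Q_M]$ is invariant on $\Lambda[Q]$.

Choose $M$ by Ramsey's theorem for $c=\tau^{|\Lambda[Q_\tau]|}$ and
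$s=2\tau(p+2)$. As $c$ is at most triple exponential and $\tau\le2^n$, we have
$M\le\tow(2^{O(n)})$. For $I=\{i_1<\dots<i_\tau\}\subseteq\iinv1M$, let
$\beta_I:Q_\tau\to Q_M$ fix $1,\dots,p$ and send $g+j/(\tau+1)$ to
$g+i_j/(M+1)$. This map is increasing, so it extends to an automorphism and maps
$\Lambda[Q_\tau]$ into $\Lambda[Q_M]$. Colour $I$ by the function
$f\circ\beta_I:\Lambda[Q_\tau]\to\Tp$.

Take a homogeneous set of size $s$, and split it into consecutive blocks
$Y_0<\dots<Y_{p+1}$ of size $2\tau$. The set
\[
 Q=\iinv1p\cup\{g+i/(M+1)\mid g\in\iinv0p,\ i\in Y_g\}
\]
is rich. Let $\ell,\ell'\in\Lambda[Q]$ be similar. Let $I$ and $I'$ be the sets
of indices $i$ used by their non-integer ranks. By similarity,
$|I\cap Y_g|=|I'\cap Y_g|$ for all $g\le p$. Pad both sets to size $\tau$ with
the same elements of $Y_{p+1}$. The increasing bijection $I\to I'$ respects the
blocks, so it takes the ranks of $\ell$ to the corresponding ranks of $\ell'$.
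Thus $\ell=\beta_I(\ell_0)$ and $\ell'=\beta_{I'}(\ell_0)$ for one label
$\ell_0\in\Lambda[Q_\tau]$. Since $I$ and $I'$ have the same colour,
$f(\ell)=f(\ell')$.
\end{proof}

\section{Hardness of Abduction}

Both lower bounds use $n$ concept names outside $\Sigma$ as the bits of a
counter $Z$, with values $Z(d)\in\iinv0{2^n-1}$. For a role $R$, a concept name
$P$ and $j\in\{-2,-1,0,1\}$, let $\tup{R,j}P$ be a concept that holds at $d$ iff
\begin{quote}
$d$ has an $R$-successor in $P$, and all its $R$-successors in $P$ have counter
value $Z(d)+j$.
\end{quote}
In particular, $Z(d)+j$ must lie in $\iinv0{2^n-1}$. This range condition and
each bit of $Z+j$ are Boolean combinations of the bits of $Z$ of polynomial
size. So $\tup{R,j}P$ can be written in polynomial size, using $\exists R.P$ and
two universal restrictions per bit. We write $B^1$ for $B$ and $B^0$ for
$\neg B$.

\begin{proof}[Proof of Lemma~\ref{lem:hard}]
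Let $x,y\in\mathbb{Z}_m$ have bits $x_i,y_i$ for $0\le i<2^n$, least significant
first, and let $\varepsilon\in\{0,1\}$. Then $y=x+\varepsilon$ iff
\[
 y_0=x_0\oplus\varepsilon\qquad\text{and}\qquad
 y_{i+1}=x_{i+1}\oplus(x_i\wedge\neg y_i)\quad\text{for all }i\le2^n-2.
\]
For pairs of bits $\alpha=(\alpha_0,\alpha_1)$ and $\beta=(\beta_0,\beta_1)$,
call $(i,\alpha,\beta)$ an \emph{$\varepsilon$-error} if $0\le i\le2^n-2$ and
either $\beta_1\ne\alpha_1\oplus(\alpha_0\wedge\neg\beta_0)$, or $i=0$ and
$\beta_0\neq\alpha_0\oplus\varepsilon$. Thus $y\neq x+\varepsilon$ iff some
$(i,(x_i,x_{i+1}),(y_i,y_{i+1}))$ is an $\varepsilon$-error. Let
$F_{\varepsilon,\alpha,\beta}$ be a Boolean concept saying that
$(Z,\alpha,\beta)$ is an $\varepsilon$-error.

Put $\Sigma=\{r_1,r_2,s,B_1,B_2\}$. Below, $j$ and $c$ range over $\{1,2\}$, and
$[j{=}c]$ is $1$ if $j=c$ and $0$ otherwise. Let $\Err$ abbreviate
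\[
 \bigsqcup_{j,c,\alpha,\beta}\big(F_{[j=c],\alpha,\beta}\sqcap
 \tup{s,0}P_{c,\alpha}\sqcap\tup{r_j,0}P'_{c,\beta}\big).
\]
The KB $\Kmc$ consists of the following CIs, for all $c,\alpha$ and all tiles
$t$:
\begin{align*}
 \top&\sqsubseteq\exists s.\top,\\
 P_{c,\alpha}&\sqsubseteq\tup{s,-1}P_{c,\alpha}\sqcup
   \big((Z{=}0)\sqcap B_c^{\alpha_0}\sqcap\exists s.B_c^{\alpha_1}\big),\\
 P'_{c,\alpha}&\sqsubseteq\tup{s,0}P_{c,\alpha},\\
 A_t\sqcap A_{t'}&\sqsubseteq\bot\qquad(t'\neq t),\\
 A_t&\sqsubseteq\Err\sqcup\bigsqcap_j\forall r_j.
   \bigsqcup_{(t,t')\in H_j}A_{t'},\\
 \neg\Goal&\sqsubseteq I_0,\qquad
 I_i\sqsubseteq A_{t_i}\ \ (i\le k),\qquad
 I_i\sqsubseteq\Err\sqcup\forall r_1.I_{i+1}\ \ (i<k).
\end{align*}

\emph{Suppose there is no tiling.} For $v=(v_1,v_2)\in\mathbb{Z}_m^2$, let
\[
 C_v=\bigsqcap_c\ \bigsqcap_{i<2^n}(\forall s.)^{i+1}B_c^{(v_c)_i}.
\]
Take individuals $a_v$ with $a_{(0,0)}=a$. For all $v$ and $j$, let $\Hmc$
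contain
\[
 r_j(a_v,a_{v+\mathbf e_j}),\qquad C_v(a_v),\qquad
 (\forall r_j.C_{v+\mathbf e_j})(a_v).
\]
To obtain a model of $\Kmc\cup\Hmc$, take the torus and give each point an
infinite $s$-path that begins with the bits of its coordinates. Make $\Goal$
true everywhere, and all other concept names outside $\Sigma$ empty.

In any model of $\Kmc\cup\Hmc$, no $a_v$ satisfies $\Err$. Otherwise, consider a
true disjunct and let $i=Z(a_v)$. The CI for $P_{c,\alpha}$ yields an $s$-path
from $a_v$ whose elements number $i+1$ and $i+2$ satisfy $B_c^{\alpha_0}$ and
$B_c^{\alpha_1}$. So $\alpha$ consists of bits $i$ and $i+1$ of $v_c$. Likewise,
$\beta$ consists of these bits of $v_c+[j{=}c]$. Then $(i,\alpha,\beta)$ is not
a $[j{=}c]$-error, a contradiction.

If $\Goal(a)$ failed in such a model, the remaining CIs would therefore give
each $a_v$ exactly one tile, and these tiles would form a tiling. Hence $\Hmc$
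is a hypothesis.

\emph{Suppose $\theta$ is a tiling.} Let $\Hmc$ be any \ALCI{} ABox over
$\Sigma$, and let $\Imc\models\Kmc\cup\Hmc$. We build a model of $\Kmc\cup\Hmc$
in which $\Goal(a)$ fails.

Choose an $s$-successor $\nu(d)$ for every $d\in\Delta^\Imc$. Define
$v(d)\in\mathbb{Z}_m^2$ by letting bit $i$ of $v_c(d)$ be $1$ iff
$\nu^{i+1}(d)\in B_c^\Imc$. Call $d$ \emph{faulty} if, for some $j$, it has an
$r_j$-successor $e$ with $v(e)\neq v(d)+\mathbf e_j$. For each faulty $d$, fix
such $j$ and $e$, a coordinate $c$, and a $[j{=}c]$-error $(i,\alpha,\beta)$
read from $v_c(d)$ and $v_c(e)$. Attach the two paths
\[
 d,s,\nu(d),\dots,s,\nu^{i+1}(d)\qquad\text{and}\qquad
 d,r_j,e,s,\nu(e),\dots,s,\nu^{i+1}(e).
\]
By Lemma~\ref{lem:twin}, $\Hmc$ and $\top\sqsubseteq\exists s.\top$ still hold.
Now erase all concept names outside $\Sigma$, and reinterpret them as follows.
\begin{itemize}
 \item For each faulty $d$, set $Z(d)=i$. Put the twins on its first path into
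 $P_{c,\alpha}$, with counter values $i,\dots,0$. On its second path, put the
 twin of $e$ into $P'_{c,\beta}$ with value $i$, and the remaining twins into
 $P_{c,\beta}$ with values $i,\dots,0$.
 \item Put each original element $d$ into $A_{\theta(v(d)-v(a^\Imc))}$. Put it
 into $I_i$ if $v(d)-v(a^\Imc)=(i,0)$.
 \item Let $\Goal$ hold everywhere except at $a^\Imc$.
\end{itemize}
The CIs for $P_{c,\alpha}$ and $P'_{c,\alpha}$ hold by construction, and every
faulty element satisfies $\Err$. An original element that is not faulty has
received no new successors, and its $r_j$-successors have the correct
coordinates. Since $\theta$ is a tiling, all remaining CIs hold.
\end{proof}

\section{Large Hypotheses in \texorpdfstring{\ALCI}{ALCI}}

\begin{proof}[Proof of Lemma~\ref{lem:colour}]
The graph $G(k,1)$ has no vertices. By induction on $h$, it is enough to show
\begin{equation}\label{eq:step}
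 \chi(G(k,2^m))\le3k+\chi(G(k-3,m))\qquad\text{for }k\geq10.
\end{equation}

The \emph{height} of a positive integer is one plus the exponent of the largest
power of two that divides it. Every non-empty integer interval $(u,v]$ with
$u\ge0$ has a unique element of maximal height, its \emph{top}, because between
two numbers of equal height there is a higher one. For a vertex $x$ of
$G(k,2^m)$, let $\gamma_j(x)\in\iinv0m$ be the height of the top of $(x_0,x_j]$,
or $0$ if this interval is empty. This is non-decreasing in $j$. Let $q(x)$ be
the index $q$ for which $(x_{q-1},x_q]$ contains the top of $(x_0,x_k]$.

Define the \emph{mirror image} of $x$ by $\bar x_i=2^m-1-x_{k-i}$. Then
$x\to y$ iff $\bar y\to\bar x$. The map $z\mapsto2^m-z$ preserves heights on
$\iinv1{2^m-1}$ and takes $(x_i,x_j]$ to $(\bar x_{k-j},\bar x_{k-i}]$. In
particular, $q(\bar x)=k+1-q(x)$.

\medskip\noindent\textbf{Claim 1.}
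\emph{For $3\le q\le k-2$, the set $U_q=\{x\mid q(x)=q\}$ is independent.}

Suppose $x\to y$ within $U_q$. Let $z$ and $z'$ be the tops of $(x_0,x_k]$ and
$(y_0,y_k]$. Then
\[
 y_0\le x_2\le x_{q-1}<z\le x_q\le y_{q-1}<z'\le y_q\le x_{q+2}\le x_k.
\]
So $z$ and $z'$ are distinct and lie in both intervals. Each is then higher than
the other, which is impossible.

\medskip\noindent\textbf{Claim 2.}
\emph{For $3\le b\le k$, the set
$W_b=\{x\mid\gamma_{b-3}(x)=\gamma_{b-1}(x)<\gamma_b(x)\}$ is independent.}

Let $x\in W_b$ and $x\to y$. The top of $(x_0,x_b]$ lies in
$(x_{b-1},x_b]\subseteq(y_0,y_{b-1}]$. Moreover,
$(y_0,y_{b-3}]\subseteq(x_0,x_{b-1}]$. Hence
$\gamma_{b-1}(y)\geq\gamma_b(x)>\gamma_{b-1}(x)\geq\gamma_{b-3}(y)$, and
$y\notin W_b$.

\medskip
Spend one colour on each $U_q$, each $W_b$, and each mirror image of a $W_b$.
These are at most $3k$ colours. Call $x$ \emph{rising} if
$\gamma_{j-2}(x)<\gamma_j(x)$ for all $j\in\iinv2k$. This says that $(x_0,x_j]$
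has a top and that it lies in $(x_{j-2},x_j]$. Call $x$ \emph{falling} if
$\bar x$ is rising. No vertex is both, as $q(x)\geq k-1$ in the first case and
$q(x)\le2$ in the second.

\medskip\noindent\textbf{Claim 3.}
\emph{Every uncoloured vertex $x$ is rising or falling.}

As $x$ lies in no $U_q$, we may assume by symmetry that $q(x)\geq k-1$. Call $b$
a \emph{jump} if $\gamma_{b-1}(x)<\gamma_b(x)$. Then $q(x)$ is a jump. If
$b\geq3$ is a jump, then so is $b-1$ or $b-2$, since $x\notin W_b$. Thus any two
consecutive indices in $\iinv1k$ include a jump, and $x$ is rising.

\medskip\noindent\textbf{Claim 4.}
\emph{A rising vertex $x$ is not adjacent to a falling vertex $y$.}

An edge in either direction gives $x_i\le y_{i+2}$ and $y_i\le x_{i+2}$ for
$i\le k-2$. The top of $(y_2,y_k]$ lies in $(y_2,y_4]\subseteq(x_0,x_6]$. The
top of $(x_0,x_8]$ lies in $(x_6,x_8]\subseteq(y_2,y_k]$. These tops are distinct
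and each is higher than the other, which is impossible.

\medskip\noindent\textbf{Claim 5.}
\emph{On rising vertices, $x\mapsto(\gamma_3(x)-1,\dots,\gamma_k(x)-1)$ is a
homomorphism to $G(k-3,m)$.}

The image is a vertex, since $0<\gamma_3(x)<\gamma_5(x)$. Let $x\to y$ and
$j\geq3$. If $j\le k-1$, the top of $(x_0,x_{j+1}]$ lies in
$(x_{j-1},x_{j+1}]\subseteq(y_0,y_j]$, so $\gamma_{j+1}(x)\le\gamma_j(y)$. If
$j\le k-2$, then $(y_0,y_j]\subseteq(x_0,x_{j+2}]$, so
$\gamma_j(y)\le\gamma_{j+2}(x)$.

\medskip
By Claim~5, $\chi(G(k-3,m))$ colours suffice for the rising vertices, and by
symmetry also for the falling ones. By Claim~4, the two groups can share these
colours. With Claim~3, this proves \eqref{eq:step}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $z=2^n-1$ and $c=2^{2n}-1$, and let $\Sigma$ consist of the role names $g$,
$r$ and $s$. Besides $Z$, we use a counter $Y$ with $2n$ bits. The KB $\Kmc_n$
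contains CIs of polynomial size which say that all $g$-successors have $Y=0$,
that $Y$ increases by one modulo $2^{2n}$ along every $s$-edge, and that $Y$ is
unchanged along every $r$-edge. Its other CIs are
\begin{align}
 \neg\Goal&\sqsubseteq\forall g.(\forall s.\Open\sqcup\exists s.\Up),
   \label{ax:goal}\\
 \Open&\sqsubseteq\Col\sqcup\big((Y{\neq}c)\sqcap\forall s.\Open\big),
   \label{ax:open}\\
 \Col&\sqsubseteq\forall r.\neg\Col,\label{ax:col}\\
 \Up&\sqsubseteq\tup{s,0}\Up\sqcup\tup{r,-2}\Down\sqcup\tup{r^-,1}\Down,
   \label{ax:up}\\
 \Down&\sqsubseteq\tup{s^-,0}\Down\sqcup\tup{s,0}\Up.\label{ax:down}
\end{align}
The $g$-successors of $a$ play the part of vertices. A vertex takes the colour
$j$ by placing $\Col$ at distance $j$ along $s$.

We read \eqref{ax:up} and \eqref{ax:down} as an automaton with states $\Up$ and
$\Down$ and a counter in $\iinv0z$. A disjunct $\tup{R,j}P$ is a transition that
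reads $R$, adds $j$ to the counter and enters $P$. A \emph{run} first reads $s$
and enters $\Up$ with an arbitrary counter value. It then follows transitions,
keeping the counter in range. Its \emph{trace} is the sequence of roles it
reads. In a model of $\Kmc_n$, every instance of $\exists s.\Up$ starts an
infinite path that follows a run.

\medskip\noindent\textbf{There is a hypothesis.}
Let $G$ be the graph on the strictly increasing sequences $(x_0,\dots,x_z)$ over
$\iinv1M$, with an edge $x\to y$ iff
\[
 x_0<x_1<y_0<x_2<y_1<\dots<x_z<y_{z-1}<y_z .
\]
Any $2z+2$ numbers can be split into the two ends of an edge. By Ramsey's
theorem, we can therefore choose $M$ such that $G$ is not $c$-colourable.

Let $\Imc_0$ consist of $a$ and the elements $b_{x,j}$, for vertices $x$ and
$j\in\iinv0c$. Its edges are
\[
 g(a,b_{x,0}),\qquad s(b_{x,j},b_{x,j+1})\ \ (j<c),\qquad
 r(b_{x,j},b_{y,j})\ \ (x\to y,\ j\geq1).
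\]
Set $Y(b_{x,j})=j$, make $\Goal$ true everywhere, and leave $\Open$, $\Col$,
$\Up$ and $\Down$ empty. Then $\Imc_0\models\Kmc_n$.

Consider a path in $\Imc_0$ that follows a run. When it is at $b_{x,j}$ with
counter value $i$, give it the potential $x_i$. Steps along $s$ and $s^-$
preserve the potential. Steps along $r$ and $r^-$ decrease it, since $x\to y$
implies $y_{i-2}<x_i$ and $x_{i+1}<y_i$. So there are fewer than $M$ such steps.
A stretch without them consists of at most $c$ steps along $s^-$, followed by at
most $c$ steps along $s$. Hence the path is shorter than $L=(2c+1)M$.

Let $\Hmc$ contain all edges of $\Imc_0$ as role assertions. For every vertex
$x$ and every trace $R_1\dots R_L$, add
$(\forall R_1.\cdots\forall R_L.\bot)(b_{x,0})$. Then $\Imc_0\models\Hmc$.

Suppose $\Goal(a)$ fails in some model of $\Kmc_n\cup\Hmc$. No $b_{x,0}$
satisfies $\exists s.\Up$ there, so every $b_{x,1}$ satisfies $\Open$ by
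\eqref{ax:goal}. The CIs for $Y$ force $Y(b_{x,j})=j$. By \eqref{ax:open}, for
each $x$ there is $j\in\iinv1c$ such that $b_{x,j}$ satisfies $\Col$. By
\eqref{ax:col}, these numbers colour $G$ properly, a contradiction. So $\Hmc$ is
a hypothesis.

\medskip\noindent\textbf{There is no shallow hypothesis.}
Let $\Hmc$ be an ABox over $\Sigma$ of role depth $D<\tow(2^{n-2})$, and let
$\Imc\models\Kmc_n\cup\Hmc$. We construct a model of $\Kmc_n\cup\Hmc$ in which
$\Goal(a)$ fails.

Let $V$ be the set of $g$-successors of $a^\Imc$. For $x\in V$ and
$j\in\iinv1c$, let $V_j(x)$ be the set of elements reached from $x$ by exactly
$j$ steps along $s$. These elements have $Y=j$. Write $x\rightsquigarrow y$ if,
for some $j$, there is an $r$-edge from $V_j(x)$ to $V_j(y)$. Whenever
$x\rightsquigarrow y$, we allow the following \emph{moves} within
$V\times\iinv0z$:
\[
 (x,i+2)\Rightarrow(y,i)\qquad\text{and}\qquad(y,i)\Rightarrow(x,i+1).
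\]
Each move expands to a path in $\Imc$ with $j\geq1$ steps along $s$, one step
along $r$ or $r^-$, and $j$ steps along $s^-$. A non-empty sequence of moves
thus expands to a path that follows a run and ends in state $\Down$.

Say that $x\in V$ \emph{escapes} if some $(x,i)$ starts a sequence of $D+1$
moves. For every other $x\in V$, let $h_i(x)\in\iinv0D$ be the maximal length of
a sequence of moves from $(x,i)$. If $x\rightsquigarrow y$ and neither escapes,
then
\[
 h_{i+1}(x)<h_i(y)<h_{i+2}(x)<h_{i+1}(y)\qquad(0\le i\le z-2).
\]
Consider the graph that $\rightsquigarrow$ induces on the elements of $V$ that
do not escape. By these inequalities, $x\mapsto(h_1(x),\dots,h_{z-1}(x))$ maps
its non-isolated vertices homomorphically to $G(z-2,\tow(2^{n-2}))$. For
$n\geq6$ we have $z-2\geq3\cdot2^{n-2}+7$ and $3(z-2)2^{n-2}\le c$. By
Lemma~\ref{lem:colour}, the graph has a proper colouring $\kappa$ with values in
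$\iinv1c$.

For each escaping $x$, attach to $\Imc$ the path obtained from a sequence of
$D+1$ moves starting at $x$. By Lemma~\ref{lem:twin}, $\Hmc$ and the CIs for $Y$
still hold. To the last twin of each such path, append an infinite $s$-chain of
new elements along which $Y$ keeps counting modulo $2^{2n}$. Every twin has its
own private copy of $\Imc$, so the last twin is at distance greater than $D$
from all original elements. The truth of a concept of role depth at most $D$ at
an element depends only on the elements within distance $D$. So $\Hmc$ remains
true.

Keep $Y$, erase the other concept names, and reinterpret them as follows.
\begin{itemize}
 \item $\Goal$ holds everywhere except at $a^\Imc$.
 \item Each twin on an attached path gets the state and the value of $Z$ that
 the run has there. The appended chain is put into $\Up$, with the last value of
 $Z$.
 \item For each $x\in V$ that does not escape, the sets $V_j(x)$ with
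 $1\le j\le\kappa(x)$ are put into $\Open$, and $V_{\kappa(x)}(x)$ is put into
 $\Col$.
\end{itemize}

Among the original elements, only the escaping ones have gained an edge, namely
one outgoing $s$-edge. They satisfy $\exists s.\Up$, and all other elements of
$V$ satisfy $\forall s.\Open$. This gives \eqref{ax:goal}.

An element of $V_j(x)$ has $Y=j\neq0$, so it is not in $V$ and has no new
successors. If $j<\kappa(x)$, then $j\neq c$, and its $s$-successors lie in
$V_{j+1}(x)$. This gives \eqref{ax:open}.

An $r$-edge from $V_{\kappa(x)}(x)$ to $V_{\kappa(y)}(y)$ preserves $Y$. It would
imply $\kappa(x)=\kappa(y)$ and $x\rightsquigarrow y$, contrary to the choice of
$\kappa$. This gives \eqref{ax:col}.

Finally, each instance of $\Up$ or $\Down$ lies on an attached path or an
appended chain, and the next element there witnesses a disjunct of \eqref{ax:up}
or \eqref{ax:down}. Its only other neighbour that can be in $\Up$ or $\Down$ is
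the preceding element. If the next step is along $s$ or $s^-$, the preceding
element matters only if it is also joined by an $s$-edge, and then it has the
same value of $Z$. If the next step is along $r$ or $r^-$, then the preceding
step was along $s$, so the preceding element does not matter. In both cases the
disjunct holds.

We have obtained a model of $\Kmc_n\cup\Hmc$ in which $\Goal(a)$ fails, so
$\Hmc$ is not a hypothesis.
\end{proof}

\end{document}
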